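# Removing the Action Set from the Stopping Threshold in Batched Best Arm Identification for Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best arm identification (BAI) in a combinatorial semi-bandit usually ends with Chernoff's test. For a general action set, the known thresholds of this test grow with the number $K$ of arms or with the logarithm of the number of actions. We show that the multiplicity of the actions does not force this growth. Suppose that rewards are independent and that the learner works in adaptively chosen batches, each of which observes every arm. Evaluate the Chernoff statistic at a fixed-weight average of the batch means, with the corresponding effective counts. For unit-variance Gaussian rewards, the threshold $\ln(J^3/\delta)+\ln\ln(eJ/\delta)+O(1)$ at batch $J$ is then $\delta$-correct for every $K$ and every action set, and no sample is discarded. Bounded rewards need only a doubly logarithmic dependence on the batch size. Sub-Gaussian rewards need an additional term of order $\ln K$, and this order is necessary. In the Gaussian case the rule is compatible with asymptotically optimal sampling. In contrast, with ordinary empirical means, one Frank–Wolfe step can force a threshold linear in $K$.

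## 1 The Stopping Threshold in BAI for Combinatorial Semi-bandits

### 1.1 Problem: certifying the best action

We use the model of Tzeng, Wang, Proutiere and Lu [TWPL23].

**Input.** There are $K$ arms with unknown means $\mu\in\mathbb R^K$ and an action set $\mathcal X\subseteq\{0,1\}^K$ with $|\mathcal X|\ge2$. A subset $\mathcal X_0\subseteq \mathcal X$ of $m\le K$ actions covers all arms. For $y\in\mathbb R^K$, the *leader* $i^\star(y)$ maximizes $\langle x,y\rangle$ over $\mathcal X$, with ties broken in a fixed order. The maximizer at $\mu$ is unique.

**Rule.** In each round the learner pulls an action and sees one reward from each of its arms. Rewards are independent across arms and rounds. Unless stated otherwise, arm $k$ has law $\mathcal N(\mu_k,1)$. At a stopping time $\tau$ the learner returns an action $\hat\imath$.

**Goal.** The learner is *$\delta$-correct* if $\mathbb P_\mu[\tau<\infty,\ \hat\imath\ne i^\star(\mu)]\le\delta$ for every such $\mu$. It is *$\delta$-PAC* if it also stops almost surely.

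Given counts $N$, the distance from $y$ to its most confusing parameter is

$$
F_y(N)=\min_{x\ne i^\star(y)}\ \frac{\langle i^\star(y)-x,\,y\rangle^2}{2\sum_{k:\,x_k\ne i^\star_k(y)}1/N_k}. \tag{1}
$$

Following [TWPL23], we call a minimizer an *equilibrium action*. Every $\delta$-PAC learner satisfies $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$, where $T^\star(\mu)^{-1}=\max_{\omega\in\Sigma}F_\mu(\omega)$ and $\Sigma=\mathrm{conv}(\mathcal X)$ [GK16, JMKK21].

### 1.2 Challenge in calibrating the Chernoff rule

Let $\hat\mu(t)$ and $N(t)$ be the empirical means and counts after $t$ rounds. The Chernoff rule stops when $F_{\hat\mu(t)}(N(t))>\beta(t,\delta)$. Even with the optimal allocation, $F_\mu(N(t))$ reaches $\beta$ only after $T^\star(\mu)\beta$ rounds. Every term of the threshold is therefore multiplied by $T^\star(\mu)$.

The presentation of [TWPL23] summarizes the threshold informally as $\ln(t/\delta)+o(1)$, an expression in which $\mathcal X$ does not appear. Yet there may be $2^K-1$ wrong actions, and the same data select the leader, steer the sampling and run the test.

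> **(Question)** Can these three tasks share all the data, with a threshold that depends on neither $K$ nor $\mathcal X$?

### 1.3 Dependence on the action set in prior stopping rules

- **Mixture martingales** [KK21] handle every sampling rule. Let $d_0$ be the Hamming diameter of $\mathcal X$ and $D$ the largest size of an action. For general $\mathcal X$, [JMKK21] obtains the threshold
$$
2d_0\ln\big(4+\ln(tD/d_0)\big)+d_0\,\mathcal C\Big(\tfrac1{d_0}\ln\tfrac{|\mathcal X|-1}{\delta}\Big),\qquad \mathcal C(u)\approx u+\ln u, \tag{2}
$$
and reports that the threshold is the main finite-time bottleneck. Problems of low rank admit smaller thresholds [KK21]. The union bound in classical BAI is discussed in [dH26].
- **Phased methods** replace $\ln|\mathcal X|$ by a Gaussian width [KJKJ20], or verify a previously selected candidate [Kar16, CGL+17]. Their tests use fresh samples.
- **Rank verification** is the closest work. For one nonadaptive Gaussian sample, unadjusted two-sided pairwise tests certify the winner. This goes back to [GM87], was extended in [HF19, GFH25], and was proved for every known covariance by Sood [Soo25]. His theorem does not cover pooled adaptive data or general bounded noise.

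### 1.4 Our results

The answer is yes for Gaussian rewards, provided that the learner works in batches covering all arms and averages the batch means with fixed weights.

- **Theorem 1** concerns a martingale with $n$ Gaussian steps whose covariances are chosen adaptively. A wrong leader has statistic above $\beta$ with probability at most $4n\beta/(e^\beta-1)$, in any dimension and for any finite action set. Up to a factor $O(\beta^{3/2})$, two actions are already the worst case.
- **Theorem 2** derives thresholds for Gaussian, sub-Gaussian and bounded rewards. To our knowledge, the last two are new even for a single nonadaptive batch.
- **Theorem 3** gives an algorithm that uses this rule and attains $T^\star(\mu)$ for Gaussian rewards. It evaluates and maximizes $F$ once per batch. We make no claim about its running time.
- **Theorem 4** shows that the change of estimator matters, and that the dependence on $K$ for sub-Gaussian rewards has the right order.

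For example, take perfect matchings between two sets of 50 vertices, Gaussian rewards and $\delta=0.1$. Threshold (2) exceeds 500 once every arm has been observed. Ours stays below 16 during the first 20 batches.

## 2 Our Margin Inequality: a one-dimensional bound at a wrong leader

In this section, $\mathcal X$ is any finite subset of $\mathbb R^K$ with at least two points. Write $\|a\|_V=(a^\top Va)^{1/2}$. For $V\succ0$, define the *margin*

$$
\rho(y,V)=\min_{x\ne i^\star(y)}\frac{\langle i^\star(y)-x,\,y\rangle}{\|i^\star(y)-x\|_V}.
$$

It is nonincreasing in $V$, and (1) reads $F_y(N)=\frac12\rho(y,\mathrm{diag}(1/N))^2$.

Below, $Z$ is standard normal and $\bar\Phi(r)=\mathbb P[Z>r]$. A variable $\xi$ is *sub-Gaussian* if $\mathbb Ee^{\theta\xi}\le e^{\theta^2/2}$ for all real $\theta$.

### 2.1 Two structural observations about the margin

Start at $\mu$ and add the estimation noise one step at a time.

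1. If a step keeps the leader, the new margin is at most the standardized gap to the previous equilibrium action. That action is known before the step, so only one direction of the noise matters.
2. If a step changes the leader, the new margin is small, however many actions could have taken the lead.

The next lemma makes the second observation precise. Part (b) is essentially the single-winner case of [Soo25, Theorems 1 and 2]. We include a proof that allows singular covariances.

**Lemma 1.** Fix $y\in\mathbb R^K$ and $V\succ0$. Let $Y=y+h$ and $E=\{i^\star(Y)\ne i^\star(y)\}$.

(a) If $h=\xi v$ with $vv^\top\preceq V$, then $\rho(Y,V)\le|\xi|$ on $E$.

(b) If $h\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq V$, then $\mathbb P[E,\ \rho(Y,V)>r]\le2\bar\Phi(r)$ for all $r\ge0$.

*Proof.* (a) Let $a=i^\star(Y)-i^\star(y)$. Since $\langle a,y\rangle\le0$, we have $\langle a,Y\rangle\le\xi\langle a,v\rangle\le|\xi|\,\|a\|_V$.

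(b) Fix $i\ne i^\star(y)$ and let $a=i-i^\star(y)$, so that $\langle a,y\rangle\le0$. If $\|a\|_\Gamma=0$, then almost surely $i$ does not lead with a positive margin. Otherwise write $h=Zv+h'$, where

$$Z=\langle a,h\rangle/\|a\|_\Gamma,\qquad v=\Gamma a/\|a\|_\Gamma .$$

Then $h'$ is independent of $Z$, $\langle a,h'\rangle=0$, and $|\langle a',v\rangle|\le\|a'\|_V$ for every $a'$.

Condition on $h'$. The values $z$ for which $i$ is the unique maximizer at $y+h'+zv$ form an open interval $I$. If $I$ is nonempty, then $I=(z_0,z_1)$ with $z_0\ge0$, because $i$ must beat $i^\star(y)$. If $i$ leads at $Y$ with margin above $r$, then both $Z$ and $Z-r$ lie in $I$.

Log-concavity of $\bar\Phi$ gives $\bar\Phi(z_0+r)\le2\bar\Phi(r)\bar\Phi(z_0)$. Since $2\bar\Phi(r)\le1$,

$$
\mathbb P[i^\star(Y)=i,\ \rho(Y,V)>r\mid h']\le\big(\bar\Phi(z_0+r)-\bar\Phi(z_1)\big)_+\le2\bar\Phi(r)\,\mathbb P[Z\in I\mid h'].
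$$

Take expectations and sum over $i$. The events that $i$ is the unique maximizer at $Y$ are disjoint, which proves the claim. ∎

### 2.2 A potential for the steps that keep the leader

In the spirit of the method of mixtures [dlPKL04], define

$$
\psi(z)=\int_0^1e^{\lambda z^2/2}\,d\lambda=\frac{e^{z^2/2}-1}{z^2/2}.
$$

This function is even and increasing on $[0,\infty)$, with $\psi(0)=1$.

**Lemma 2.** Let $\xi$ be sub-Gaussian, $z\in\mathbb R$, $c\in(0,1]$ and $s=\sqrt{1-c^2}$. Then

$$
\mathbb E\psi(\xi)\le2,\qquad \mathbb E\psi(cz+s\xi)\le\psi(z)+\min\Big\{3,\ \tfrac12\ln\tfrac1c\Big\}.
$$

*Proof.* Since $e^{\lambda w^2/2}=\mathbb Ee^{\sqrt\lambda Zw}$, the function $\psi$ is a positive mixture of exponentials. By Tonelli's theorem, it suffices to treat $\xi=Z$. First, $\mathbb E\psi(Z)=\int_0^1(1-\lambda)^{-1/2}d\lambda=2$.

Let $X_t=e^{-t}z+\sqrt{1-e^{-2t}}\,Z$ and $g(t)=\mathbb E\psi(X_t)$. Gaussian integration by parts gives

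$$g'(t)=\mathbb E[\mathcal L\psi(X_t)],\qquad \mathcal L\psi(w)=\psi''(w)-w\psi'(w).$$

The differentiation is justified for finite $t$ because $X_t$ has variance below one, while $\psi,\psi',\psi''$ are $O((1+w^2)e^{w^2/2})$.

Put $u=w^2/2$. Then $\psi=\sum_{p\ge0}u^p/(p+1)!$ and $\mathcal Lu^p=p(2p-1)u^{p-1}-2pu^p$. Hence

$$
\mathcal L\psi=\sum_{p\ge0}\frac{1-p}{(p+2)!}u^p\le\frac12,
$$

$$
\mathcal L\psi+\frac\psi4=\frac34\sum_{p\ge0}\frac{2-p}{(p+2)!}u^p\le\frac34\Big(1+\frac u6-\frac{u^3}{120}\Big)\le1 .
$$

The first bound gives $g(t)\le\psi(z)+t/2$. The second gives $g'\le1-g/4$, so $g(t)\le\max\{\psi(z),4\}\le\psi(z)+3$. Take $t=\ln(1/c)$. ∎

### 2.3 The inequality

**Theorem 1 (Margin inequality).** Fix $n\ge1$. Let $Y_l=\mu+h_1+\dots+h_l$ be adapted to a filtration $(\mathcal F_l)$. Suppose that each step $l$ is of one of two types:

- **(G)** given $\mathcal F_{l-1}$, $h_l\sim\mathcal N(0,\Gamma_l)$, where $\Gamma_l$ is $\mathcal F_{l-1}$-measurable;
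- **(S)** $h_l=\xi_lv_l$ and $\Gamma_l=v_lv_l^\top$, where $v_l$ is $\mathcal F_{l-1}$-measurable and the scalar $\xi_l$ is conditionally sub-Gaussian.

Assume that $V=\sum_{l\le n}\Gamma_l\succ0$ almost surely, and let

$$R=\rho(Y_n,V)\,\mathbf 1\{i^\star(Y_n)\ne i^\star(\mu)\}.$$

Then $\mathbb E\psi(R)\le4n$. In particular, for all $\beta>0$,

$$
\mathbb P\big[R^2/2>\beta\big]\le\frac{4n\beta}{e^\beta-1}.
$$

*Proof.* Fix $\eta>0$, and let $V_l=\eta I+\Gamma_1+\dots+\Gamma_l$. Define

$$R_l=\rho(Y_l,V_l)\,\mathbf 1\{i^\star(Y_l)\ne i^\star(\mu)\},\qquad E_l=\{i^\star(Y_l)\ne i^\star(Y_{l-1})\}.$$

**(Step 1) The leader stays.** Let $x$ attain the minimum in $\rho(Y_{l-1},V_{l-1})$, and set

$$
a=i^\star(Y_{l-1})-x,\qquad c=\frac{\|a\|_{V_{l-1}}}{\|a\|_{V_l}},\qquad s=\frac{\|a\|_{\Gamma_l}}{\|a\|_{V_l}},\qquad \zeta=\frac{\langle a,h_l\rangle}{\|a\|_{\Gamma_l}},
$$

with $\zeta=0$ if $s=0$. The quantities $a,c,s$ are $\mathcal F_{l-1}$-measurable, $c^2+s^2=1$, and $\zeta$ is conditionally sub-Gaussian. Outside $E_l$, either the leader is correct and $R_l=0$, or

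$$
0\le R_l\le\frac{\langle a,Y_l\rangle}{\|a\|_{V_l}}=cR_{l-1}+s\zeta. \tag{3}
$$

**(Step 2) The leader changes.** Apply Lemma 1 conditionally on $\mathcal F_{l-1}$, with $y=Y_{l-1}$ and the matrix $V_l$. For type (G), $R_l\mathbf 1_{E_l}$ is stochastically dominated by $|Z|$. For type (S), it is at most $|\xi_l|$. In both cases, Lemma 2 gives $\mathbb E[\psi(R_l\mathbf 1_{E_l})\mid\mathcal F_{l-1}]\le2$.

**(Step 3) Summation.** Since $\psi\ge1$, Step 1 implies

$$\psi(R_l)\le\psi(cR_{l-1}+s\zeta)+\psi(R_l\mathbf 1_{E_l})-1 .$$

Lemma 2 and Step 2 yield $\mathbb E\psi(R_l)\le\mathbb E\psi(R_{l-1})+4$. Since $Y_0=\mu$, we have $R_1=R_1\mathbf 1_{E_1}$ and $\mathbb E\psi(R_1)\le2$. Thus $\mathbb E\psi(R_n)\le4n$. Let $\eta\downarrow0$ and use monotone convergence. The tail bound is Markov's inequality. ∎

**The factor $n$ is needed with two actions.** Take $K=1$, $\mathcal X=\{0,1\}$ and $\mu=-1$. Use Gaussian steps of variance $\Lambda^l$ until a wrong leader has margin above $\sqrt{2\beta}$, and variance zero afterwards. As $\Lambda\to\infty$, the successive standardized sums become independent standard normals. Therefore

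$$\mathbb P[R^2/2>\beta]\to1-\big(1-\bar\Phi(\sqrt{2\beta})\big)^n .$$

For $\beta\ge1$, this is of order $\min\{1,ne^{-\beta}/\sqrt\beta\}$.

## 3 Our Stopping Rule: Chernoff's test on averaged batch means

### 3.1 High-level design

A *covering batched* sampling rule chooses all pulls of batch $j$ before that batch starts, and observes each arm $k$ some number $n_{j,k}\ge1$ of times in it. The pulls and the batch length may depend arbitrarily on earlier batches. One pass through $\mathcal X_0$ is enough to cover the arms.

Let $\bar y_{j,k}$ be the mean reward of arm $k$ within batch $j$. Fix weights $w_j>0$ in advance, let $t_J=\sum_{j\le J}w_j$, and define

$$
\tilde\mu_k(J)=\frac1{t_J}\sum_{j\le J}w_j\bar y_{j,k},\qquad
\frac1{\tilde N_k(J)}=\frac1{t_J^2}\sum_{j\le J}\frac{w_j^2}{n_{j,k}},\qquad
G_J=F_{\tilde\mu(J)}(\tilde N(J)). \tag{4}
$$

The rule stops at the first $J$ with $G_J>\beta_J$ and returns $i^\star(\tilde\mu(J))$.

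By Cauchy–Schwarz, $\tilde N_k(J)\le\sum_{j\le J}n_{j,k}$. This loss is the price of the estimator, and it can be large if the allocation varies sharply between batches. If $n_{j,k}/w_j$ does not depend on $j$, then $G_J$ is exactly the usual Chernoff statistic.

Set $\delta_J=\delta/(J(J+1))$, and let $b(A)=\ln A+\ln(2\ln A)$ for $A\ge4$.

**Theorem 2 (Thresholds).** Let $\delta\in(0,1)$. For every $K$, every $\mathcal X$ and every covering batched sampling rule, the rule above is $\delta$-correct in each of the following cases.

(i) Rewards are unit-variance Gaussian, and $\beta_J=b(4J/\delta_J)$.

(ii) Centered rewards are sub-Gaussian, and $\beta_J=b(4JK/\delta_J)$.

(iii) The rewards of each arm lie in an interval of length 2. Each of the first $J$ batches contains at most $M_J$ scalar observations, with $M_J$ fixed in advance. For a fixed $\eta\in(0,1]$,

$$
\beta_J=(1+\eta)\left(\sqrt2+\sqrt{b\Big(\frac{2J\ln(eM_J)}{\eta\,\delta_J}\Big)}\right)^2 .
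$$

With $\eta=1/\ln(e/\delta)$, the threshold in (iii) is $(1+o(1))\ln\big(J^3\ln(eM_J)/\delta\big)$ as $\delta\to0$, uniformly in $J$ and $M_J$. With geometrically growing batches, $\ln J=O(\ln\ln t)$.

### 3.2 Proof of Theorem 2

We have $\psi(\sqrt{2b(A)})\ge A$. Indeed, with $\ell=\ln A$, this is equivalent to $\ell-\ln(2\ell)\ge1/A$, and the left side is at least $1-\ln2>1/4$.

Let the sampling continue after stopping, and put the learner's randomization in $\mathcal F_0$. Since $\sum_J\delta_J=\delta$, it suffices to show for each fixed $J$ that

$$\mathbb P\big[i^\star(\tilde\mu(J))\ne i^\star(\mu),\ G_J>\beta_J\big]\le\delta_J. \tag{5}$$

Define

$$h_j=\frac{w_j}{t_J}(\bar y_j-\mu),\qquad \Gamma_j=\frac{w_j^2}{t_J^2}\,\mathrm{diag}(1/n_{j,k}).$$

Then $\tilde\mu(J)=\mu+\sum_{j\le J}h_j$ and $\mathrm{diag}(1/\tilde N(J))=\sum_{j\le J}\Gamma_j$.

**Case (i).** These are $J$ steps of type (G). Theorem 1 gives (5).

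**Case (ii).** Reveal each batch one arm at a time. The variables $\sqrt{n_{j,k}}(\bar y_{j,k}-\mu_k)$ are conditionally sub-Gaussian. This gives $JK$ steps of type (S), and Theorem 1 applies again.

**Case (iii).** We reveal single observations in random order. The equilibrium action then cannot anticipate which observation comes next.

**(Step 1) The revealing process.** An observation $o$ of arm $k$ in batch $j$ contributes $\xi_ov_o$ to $h_j$. Here $\xi_o$ is its centered reward and $v_o=w_je_k/(t_Jn_{j,k})$. We have $|\xi_o|\le2$, and $\xi_o$ is sub-Gaussian by Hoeffding's lemma. Within batch $j$, $\sum_ov_ov_o^\top=\Gamma_j$.

Maintain a pair $(Y,V)$, initially $(\mu,0)$. At the start of batch $j$, add $\eta\Gamma_j\succ0$ to $V$. Then take the observations of the batch in an independent uniformly random order, each time adding $\xi_ov_o$ to $Y$ and $v_ov_o^\top$ to $V$.

Let $R=\rho(Y,V)$ when the leader is wrong and $R=0$ otherwise, and put $U=(R-2)_+$. Adding $\eta\Gamma_j$ cannot increase $U$.

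**(Step 2) One observation.** Choose the direction $a$ as in the proof of Theorem 1, before the next index $o$ is drawn. Define $c,s,\zeta$ as there.

If the leader changes, Lemma 1(a) gives $U_{\rm new}=0$. Otherwise, (3) and $cR-2\le cU$ give $U_{\rm new}\le|cU+s\zeta|$. So this last bound always holds. By Lemma 2, given the past and $o$, the expected increase of $\psi(U)$ is at most

$$
\frac12\ln\frac1c=\frac14\ln\Big(1+\frac{\langle a,v_o\rangle^2}{\|a\|_V^2}\Big)\le\frac{\langle a,v_o\rangle^2}{4\eta\|a\|_{\Gamma_j}^2}.
$$

Over the whole batch, the numerators sum to $\|a\|^2_{\Gamma_j}$. If $q$ observations remain, averaging over $o$ therefore bounds the expected increase by $1/(4\eta q)$.

**(Step 3) Summation.** Summing over $q$ and over the batches, the final value satisfies

$$\mathbb E\psi(U)\le1+\frac{J\ln(eM_J)}{4\eta}\le\frac{2J\ln(eM_J)}{\eta}.$$

At the end, $Y=\tilde\mu(J)$ and $V=(1+\eta)\,\mathrm{diag}(1/\tilde N(J))$. On the event in (5), we thus have

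$$U\ge\sqrt{2G_J/(1+\eta)}-2>\sqrt{2b(A)},\qquad A=\frac{2J\ln(eM_J)}{\eta\delta_J}.$$

Markov's inequality proves (5). ∎

### 3.3 Two consequences

**Testing with the linear maximization oracle alone.** Draw

$$Q_J=\big\lceil\ln(1/\delta_J)/\bar\Phi(\sqrt{2\beta_J})\big\rceil$$

independent vectors $z\sim\mathcal N(0,\mathrm{diag}(1/\tilde N(J)))$. Stop if all the points $\tilde\mu(J)+z$ have the same leader $i$ as $\tilde\mu(J)$.

If $G_J\le\beta_J$, the equilibrium action overtakes $i$ in each draw with probability at least $\bar\Phi(\sqrt{2\beta_J})$. The test then passes with probability at most $\delta_J$, so this rule is $2\delta$-correct. Conversely, by Gaussian concentration, the test fails with probability at most $Q_J\exp(-(1-\gamma)_+^2G_J)$, where

$$\gamma=\mathbb E_z\max_{x\ne i}\frac{\langle x-i,z\rangle}{\langle i-x,\tilde\mu(J)\rangle}.$$

In case (i), $Q_J$ equals $J^3/\delta$ up to logarithmic factors and does not depend on $K$.

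**Linear feedback.** Theorem 1 allows nondiagonal covariances. Hence (i) also holds for linear bandits with unit-variance Gaussian noise, when every batch has an invertible design matrix. One averages the per-batch least-squares estimates and takes $\Gamma_j$ to be $(w_j/t_J)^2$ times the inverse design matrix.

## 4 Our BATS: Batch-Averaged Track-and-Stop

The loss in the effective counts does not prevent asymptotic optimality. Fix $\epsilon\in(0,1/10]$. Set $t_0=0$, and for $j\ge1$ set

$$t_j=3K\epsilon^{-2}(1+\epsilon)^{j-1},\qquad w_j=t_j-t_{j-1}.$$

> **Algorithm 1: BATS$(\epsilon,\delta)$**
>
> **for** $j=1,2,\dots$ **do**
> 1. Choose $\omega^{(j)}\in\arg\max_{\omega\in\Sigma}F_{\tilde\mu(j-1)}(\omega)$, or any point of $\Sigma$ if $j=1$.
> 2. Write $\omega^{(j)}=\sum_xp_xx$ as a convex combination of at most $K+1$ actions.
> 3. Pull each such $x$ exactly $\lceil w_jp_x\rceil$ times. In addition, pull each action of $\mathcal X_0$ exactly $\lceil\epsilon w_j/m\rceil$ times.
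> 4. Compute (4). **Return** $i^\star(\tilde\mu(j))$ if $G_j>\beta_j=b(4j/\delta_j)$.

Write $i^\star=i^\star(\mu)$ and $T^\star=T^\star(\mu)$. Define

$$
|z|_\mu=\max_{x\ne i^\star}\frac{|\langle i^\star-x,z\rangle|}{\langle i^\star-x,\mu\rangle},\qquad W=\big(\mathbb E|\mathbf Z|_\mu^4\big)^{1/2},\quad \mathbf Z\sim\mathcal N(0,I_K).
$$

The quantity $W$ is of the order of a squared Gaussian width, as in [KJKJ20].

**Theorem 3 (BATS).** For unit-variance Gaussian rewards, BATS is $\delta$-PAC and

$$
\mathbb E_\mu[\tau]\le(1+17\epsilon)\,T^\star\beta_{J_\delta}+\frac{4mK}{\epsilon^4}+\frac{6m^2W}{\epsilon^5},\qquad
J_\delta=\Big\lceil\frac2\epsilon\ln\big(e+T^\star\ln(e/\delta)\big)\Big\rceil .
$$

With $\epsilon=\min\{1/10,(\ln(e/\delta))^{-1/6}\}$, it satisfies $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\ln(1/\delta)\le T^\star$.

*Proof.* Correctness is Theorem 2(i). Let the sampling continue forever. Let $J_0$ be the last $j\ge1$ with $|\tilde\mu(j)-\mu|_\mu>\epsilon$, or $0$ if there is none.

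**(Step 1) The estimates settle.** The increments of $S_j=t_j(\tilde\mu(j)-\mu)$ are conditionally centered Gaussian, with covariance at most $(m/\epsilon)w_jI$. Add auxiliary centered Gaussian noise to make each covariance equal to this bound. This produces a walk $S'_j$ with independent Gaussian increments such that $S_j=\mathbb E[S'_j\mid\text{all data}]$.

The process $S_j'/t_j$ is a reverse martingale. Jensen's and Doob's inequalities give

$$
\mathbb E\sup_{j\ge J}|\tilde\mu(j)-\mu|_\mu^4\le\Big(\frac43\Big)^4\Big(\frac{mW}{\epsilon t_J}\Big)^2 .
$$

Hence $\mathbb P[t_{J_0}\ge u]\le(2mW/(\epsilon^3u))^2$ for $u>0$, and $\mathbb E[t_{J_0}]\le4mW/\epsilon^3$. It follows that

$$\mathbb E[t_{J_0+1}]\le3K/\epsilon^2+4.4\,mW/\epsilon^3. \tag{6}$$

**(Step 2) The statistic grows at nearly the optimal rate.** If $|y-\mu|_\mu\le\epsilon$, then $i^\star(y)=i^\star$, and (1) gives

$$(1-\epsilon)^2F_\mu\le F_y\le(1+\epsilon)^2F_\mu .$$

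Put $\kappa=(1+\epsilon)^2/(1-\epsilon)^2$ and $n_j=(n_{j,k})_k$. For $j\ge J_0+2$, we get $F_\mu(n_j)\ge w_j/(\kappa T^\star)$. For every $j$, we have $F_\mu(n_j)\ge\epsilon w_j/(mT^\star)$, because $n_{j,k}\ge\epsilon w_j/m$ and $\Sigma\subseteq[0,1]^K$.

By (1), $1/F_\mu(N)$ is a maximum of linear functions of $(1/N_k)_k$. Therefore

$$
\frac1{F_\mu(\tilde N(J))}\le\sum_{j\le J}\frac{w_j^2}{t_J^2F_\mu(n_j)}\le\frac{T^\star}{t_J}\Big(\kappa+\frac{m\,t_{J_0+1}}{\epsilon t_J}\Big).
$$

Whenever $t_J\ge m\,t_{J_0+1}/\epsilon^2$, we have $J>J_0$, and so

$$G_J\ge\frac{(1-\epsilon)^2t_J}{(\kappa+\epsilon)T^\star}\ge\frac{t_J}{(1+10\epsilon)T^\star}. \tag{7}$$

**(Step 3) The threshold is crossed.** Suppose that $t_J\le(1+10\epsilon)T^\star\beta_J$. Since $\beta_J\le2\ln(8J^3/\delta)\le6J\ln(e/\delta)$, this implies

$$(1+\epsilon)^J\le\epsilon J\,T^\star\ln(e/\delta).$$

Using $(1+\epsilon)^J\ge e^{0.9\epsilon J}$ and $\epsilon J\le e^{0.4\epsilon J}$, we obtain $J\le J_\delta$. By (7), BATS therefore stops no later than the first $J$ with

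$$t_J>H:=\max\big\{(1+10\epsilon)T^\star\beta_{J_\delta},\ m\,t_{J_0+1}/\epsilon^2\big\}.$$

Since $H>t_1$, this $J$ satisfies $t_J\le(1+\epsilon)H$. Batch $j$ has at most $(1+\epsilon)w_j+2K+1\le(1+2\epsilon)w_j$ rounds. Hence $\tau\le(1+2\epsilon)(1+\epsilon)H$, and (6) gives the stated bound.

For the stated choice of $\epsilon$, we have $\beta_{J_\delta}\sim\ln(1/\delta)$, and the other two terms are $o(\ln(1/\delta))$. ∎

**Example.** Let $\mathcal X$ be the matchings of an even cycle with $K$ edges, so that $m=2$. Let the two perfect matchings differ in value by $\Delta\le1$, and add a common constant to all means. As this constant grows, $T^\star\to4K/\Delta^2$ and $W\to\sqrt3K/\Delta^2$. With $\epsilon=1/10$, the bound is $O\big(T^\star(\ln(e/\delta)+\ln\ln T^\star)\big)$. In comparison, $T^\star$ times threshold (2) exceeds $2KT^\star$.

## 5 Lower Bounds: ordinary means and sub-Gaussian noise

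Adaptive sampling is known to bias empirical means [NTTZ18] and to introduce dimension factors into confidence bounds [Lat23]. Part (a) below shows this effect after one unsmoothed Frank–Wolfe step, the update on which the algorithm of [TWPL23] is built. It does not contradict the correctness of that algorithm under a threshold such as (2).

**Theorem 4 (Lower bounds).**

(a) For every sufficiently large even $K$, there is a Gaussian instance with $m=3$ and the following property. Let batch 1 be four passes through $\mathcal X_0$. Let batch 2 be one further pass together with the action

$$x\in\arg\max_{x\in\mathcal X}\big\langle\nabla F_{\hat\mu(12)}(N(12)/12),\,x\big\rangle .$$

With probability above $1/5$, the leader for the ordinary means is wrong after both batches, and $F_{\hat\mu(16)}(N(16))>K/2300$.

(b) For $\mathcal X=\{e_1,\dots,e_K\}$, there are independent sub-Gaussian noises with the following property. After one batch with one pull per arm, with probability at least $1/(2e)-o(1)$, the leader is wrong and $G_1\ge(\frac12-o(1))\ln K$ as $K\to\infty$.

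The sampling rule in (a) is a covering batched rule. On the same data, the statistic (4) is thus valid with a threshold independent of $K$.

*Proof of (a).* Let $K=2L+2$. The arms are $k_A$, $k_C$, and $L$ pairs $(u_l,u_l')$. The actions are:

- $A=\{k_A\}$;
- $B=\{u_1,\dots,u_L\}$;
- the $2^L$ sets of type $C$, which consist of $k_C$ and one arm from each pair.

Take $\mathcal X_0=\{A,B,\{k_C,u'_1,\dots,u'_L\}\}$. Set $\mu_{k_A}=-1$, $\mu_{k_C}=-L/(2\sqrt\pi)$, and all other means to zero. The best action is $B$.

**(Step 1) The first batch.** The empirical means of a pair are $\xi/2$ and $\xi'/2$, with $\xi,\xi'$ independent standard normals. The variable $\max\{\xi,\xi'\}$ has mean $1/\sqrt\pi$, variance $1-1/\pi$, and covariance $1/2$ with $\xi$.

Let $C^+$ be the empirically best action of type $C$. Let $\mathcal E$ be the event that the empirical values are ordered as $B<C^+<A$. The value of $A$ is $O_{\mathbb P}(1)$. The bivariate central limit theorem and the Gaussian orthant formula give

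$$
\mathbb P[\mathcal E]\to\frac14-\frac1{2\pi}\arcsin\frac{\pi-2}{2\pi-2}>0.207 .
$$

On $\mathcal E$, the leader is $A$. All counts are equal, so (1) shows that $C^+$ is almost surely the unique equilibrium action. The gradient is then a positive multiple of the indicator of $A\cup C^+$, and the Frank–Wolfe action is $C^+$.

**(Step 2) The second batch.** Consider the experiment that always uses $C^+$ in batch 2. It agrees with the actual one on $\mathcal E$.

For a pair, put $\sigma=(\xi+\xi')/2$ and $d=|\xi-\xi'|/2$. These variables are independent, $\mathbb Ed=1/\sqrt\pi$, and the density of $d$ is at most $2/\sqrt\pi$. The updated means of the selected and the unselected arm are

$$
X=\frac{2(\sigma+d)+\sqrt2\,\zeta}{6},\qquad X'=\frac{2(\sigma-d)+\zeta'}5,
$$

where $\zeta,\zeta'$ are fresh standard normals. By symmetry,

$$\mathbb E\hat\mu_{u_l}(16)=\tfrac12(\mathbb EX+\mathbb EX')=-\frac1{30\sqrt\pi}.$$

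Moreover, $X'-X=T-\frac{11}{15}d$, where $T\sim\mathcal N(0,\frac{44}{450})$ is independent of $d$. The density bound yields

$$
\mathbb E\max\{X,X'\}=\mathbb EX+\mathbb E\big(T-\tfrac{11}{15}d\big)_+\le\frac1{3\sqrt\pi}+\frac{30}{11\sqrt\pi}\cdot\frac{\mathbb ET_+^2}2=\frac2{5\sqrt\pi}.
$$

**(Step 3) The statistic.** By the law of large numbers, with probability tending to one, $B$ has empirical value $-(1+o(1))L/(30\sqrt\pi)$. Likewise, every action of type $C$ has value at most $-(1-o(1))L/(10\sqrt\pi)$. Thus $A$ still leads.

Every count is at least 5, and $A$ differs from any other action in at most $L+2$ arms. By (1), the statistic is at least $(1-o(1))L/(360\pi)$, which exceeds $K/2300$ for large $L$. Intersecting with $\mathcal E$ completes the proof. ∎

*Proof of (b).* Let $u>0$ solve $2ue^u=K$, so that $u\sim\ln K$. Let each noise $\xi$ take the values $\pm\sqrt{2u}$ with probability $1/(2K)$ each, and $0$ otherwise. Its odd moments vanish, and for $p\ge1$,

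$$
\mathbb E\xi^{2p}=2^{p-1}u^{p-1}e^{-u}\le2^{p-1}(p-1)!\le\mathbb EZ^{2p}.
$$

Hence $\xi$ is sub-Gaussian. Take $\mu=e_1$. With probability $\frac{K-1}{2K}(1-\frac1K)^{K-1}\to\frac1{2e}$, exactly one noise is nonzero, it is positive, and it belongs to an arm other than the first. For large $K$, that arm leads and $G_1=(\sqrt{2u}-1)^2/4$. ∎

## 6 Conclusion and Future Works

For Gaussian rewards and covering batched sampling, Chernoff's test on averaged batch means needs no correction for the number of arms or actions. The same data can steer the sampling, select the leader and certify it, without losing asymptotic optimality. Three questions remain open.

- Can the doubly logarithmic dependence on the batch size be removed for bounded rewards?
- Theorem 2(iii) applies the quadratic statistic (1) to bounded rewards. Is there an analogue that attains the Kullback–Leibler characteristic time for Bernoulli arms?
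- How much of the loss from $N$ to $\tilde N$ is unavoidable when the allocation keeps changing?

## References

- [CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, *Nearly optimal sampling algorithms for combinatorial pure exploration*, Proc. of COLT, 2017.
- [dH26] R. de Heide, *Where does the union bound go? Best-arm identification and strong FWER control*, arXiv:2608.19903, 2026.
- [dlPKL04] V. H. de la Peña, M. J. Klass, and T. L. Lai, *Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws*, Annals of Probability (2004).
- [GFH25] J. Goldwasser, W. Fithian, and G. Hooker, *Gaussian rank verification*, arXiv:2501.14142, 2025.
- [GK16] A. Garivier and E. Kaufmann, *Optimal best arm identification with fixed confidence*, Proc. of COLT, 2016.
- [GM87] S. Gutmann and Z. Maymin, *Is the selected population the best?*, Annals of Statistics (1987).
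- [HF19] K. Hung and W. Fithian, *Rank verification for exponential families*, Annals of Statistics (2019).
- [HHZ+21] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey, *Confidence intervals for policy evaluation in adaptive experiments*, PNAS (2021).
- [JMKK21] M. Jourdan, M. Mutný, J. Kirschner, and A. Krause, *Efficient pure exploration for combinatorial bandits with semi-bandit feedback*, Proc. of ALT, 2021.
- [Kar16] Z. Karnin, *Verification based solution for structured MAB problems*, Proc. of NeurIPS, 2016.
- [KJKJ20] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, *An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits*, Proc. of NeurIPS, 2020.
- [KK21] E. Kaufmann and W. M. Koolen, *Mixture martingales revisited with applications to sequential tests and confidence intervals*, JMLR (2021).
- [Lat23] T. Lattimore, *A lower bound for linear and kernel regression with adaptive covariates*, Proc. of COLT, 2023.
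- [NTTZ18] X. Nie, X. Tian, J. Taylor, and J. Zou, *Why adaptively collected data have negative bias and how to correct for it*, Proc. of AISTATS, 2018.
- [Soo25] A. Sood, *Powerful rank verification for multivariate Gaussian data with any covariance structure*, arXiv:2503.01065, 2025.
- [TWPL23] R.-C. Tzeng, P.-A. Wang, A. Proutiere, and C.-J. Lu, *Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits*, Proc. of NeurIPS, 2023, and accompanying slides.
- [ZJM20] K. W. Zhang, L. Janson, and S. A. Murphy, *Inference for batched bandits*, Proc. of NeurIPS, 2020.

**Note on the estimator.** Combining per-batch estimates so that their error is a martingale, as in (4), is a standard device in inference after adaptive experiments [ZJM20, HHZ+21]. The contribution here is that, for such estimators, the union bound over actions can be dropped.
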